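# Limits of emergent fractality in energy stratified models with Cauchy disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

Kutlin and Khaymovich predicted that hopping of rank $R=N^\beta$ between $N$ disordered sites makes the eigenstates fractal, and expected this for any ergodic choice of the hopping eigenvectors. We study how much of this survives for an arbitrary choice of plane waves, assuming Cauchy on-site disorder and $\beta<1$. We prove that the mean Shannon entropy of the eigenstates is at least $\ln L-C$, where $L$ is the Lebesgue constant of the screened hopping. Hence, for hopping energies of modulus at least one, every ordering of the plane waves gives entropy at least $\ln\ln R-O(1)$ at most ranks up to $R$. In the other direction, for $N=2^n$ and infinite hopping energies, we construct an ordering whose entropy is $O(\sqrt{\ln N})$ at every rank and of exactly this order at typical ranks. For stratified Gaussian energies with hopping amplitude $N^{-\gamma/2}$, the information dimension is positive for every choice of plane waves if and only if $\beta>(2-\gamma)/3$.

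## 1 Introduction

Long-range random matrices are among the simplest systems whose eigenstates can be extended without being ergodic. The standard example is the Rosenzweig–Porter model [1]. Its fractal phase has been established rigorously [2,3] by using the independence of its hopping amplitudes.

Correlations between the amplitudes can remove this phase. In Richardson's model the hopping has rank one, and almost all states stay localized however strong it is [4,5]. A few high-energy levels screen the bulk from the long-range term. This effect is known as cooperative shielding [6] or correlation-induced localization [7].

Kutlin and Khaymovich [8] interpolated between these cases by giving Gaussian energies to $R=N^\beta$ randomly chosen plane waves. When these energies are large, shielding suggests localization at least for $\beta<(2-\gamma)/3$, where $N^{-\gamma/2}$ is the hopping amplitude. Their rank-one increment method and their numerics give instead the fractal dimension $D=\beta$. They explain this value by counting orthogonality conditions, and remark that only the ergodicity of the hopping eigenvectors should matter.

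Can the prediction really be extended to every choice of plane waves? If the wave numbers form a subgroup, the Hamiltonian splits into $R$ Richardson models at infinite hopping energy. That, however, happens only at exceptional ranks. It leaves open whether an entire rank-by-rank interpolation can avoid the fractal phase, and whether any delocalization is unavoidable.

We answer both questions for Cauchy on-site disorder, which replaces the unit-variance disorder of [8]. Our lower bound holds for all wave numbers and all hopping energies. It reduces delocalization to a classical problem of harmonic analysis, namely bounding the $L^1$ norm of an exponential sum from below. Our example is an explicit interpolation in which the entropy diverges only like $\sqrt{\ln N}$. Together they identify the shielding threshold as the point beyond which every choice of plane waves gives fractal states. The example does not contradict the formula of [8] for randomly chosen waves.

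## 2 Model

On the sites $x\in\mathbb Z_N$ consider

$$
H=H_0+V,\qquad H_0=\sum_x\varepsilon_x|x\rangle\langle x|,\qquad V=\sum_{k=1}^Rv_k|g_k\rangle\langle g_k|,\qquad \langle x|g_k\rangle=\frac{e^{2\pi ig_kx/N}}{\sqrt N}.
$$

The $\varepsilon_x$ are independent with density $\rho(\varepsilon)=1/[\pi(1+\varepsilon^2)]$. The wave numbers $g_k\in\mathbb Z_N$ are distinct and the energies $v_k$ are real. Both are independent of $H_0$. The limit in which all $v_k\to\infty$ is called the *flat band*. It is the compression of $H_0$ to the orthogonal complement of the $|g_k\rangle$.

We assume $R\le N^{\beta_0}$ for a fixed $\beta_0<1$, and $N$ large. Positive constants $c,C$ may depend on fixed exponents such as $\beta_0$, but not on $N$, $R$ or the wave numbers.

For the normalized eigenvectors $\psi_\alpha$, define

$$
S=\frac1N\,\mathbb E\sum_{\alpha,x}|\psi_\alpha(x)|^2\ln\frac1{|\psi_\alpha(x)|^2},\qquad P_q=\frac1N\,\mathbb E\sum_{\alpha,x}|\psi_\alpha(x)|^{2q}.
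$$

The fractal dimensions are $D_1=S/\ln N$ and $D_q=\ln P_q/[(1-q)\ln N]$. Jensen's inequality gives $D_q\le (1+o(1))D_1+o(1)$ for $q>1$. An upper bound on $D_1$ therefore also bounds the dimension $D_2$ used in [8].

The screened hopping kernel and its Lebesgue constant are

$$
K(x)=\sum_{k=1}^Rt_k\,e^{2\pi ig_kx/N},\qquad t_k=\frac{v_k}{v_k-2i},\qquad L=\frac1N\sum_x|K(x)|,
$$

with $t_k=1$ in the flat band.

**Theorem 1.** *For all wave numbers and all hopping energies, including the flat band,*

$$
S\ge\ln L-C.
$$

**Corollary 2.**

*(a) Suppose $|v_k|\ge1$ for all $k$, and let $S_r$ be the entropy when only the first $r$ terms of $V$ are kept. For every $\delta\in(0,1)$, all but $\delta R$ of the ranks $r\le R$ satisfy $S_r\ge\ln(\delta\ln R)-C$.*

*(b) Suppose $\sum_kv_k^{-2}\le1$. Then $S\ge\frac12\ln(R^3/\mathcal E)-C$, where $\mathcal E$ counts the solutions of $g_j+g_k=g_l+g_m$ in $\mathbb Z_N$. If $N$ is prime and $R=N^{\beta+o(1)}$ with $0<\beta<1$, every set of wave numbers has $S\ge(\frac13-o(1))\ln\ln N$.*

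*(c) If $\sum_kv_k^{-2}\le1$ and $S\le M$, the indicator of the set of wave numbers is a signed sum of at most $C(M)$ indicators of cosets of subgroups.*

For the example take $N=2^n$. If $j=\sum_l j_l2^l$ in binary, put $\omega(j)=\sum_lj_l2^{-l-1}$. The *bit-reversed ordering* is $g_{j+1}=N\omega(j)$, that is,

$$
0,\ N/2,\ N/4,\ 3N/4,\ N/8,\dots
$$

Let $\nu(R)$ be the number of maximal strings of ones in the binary expansion of $R$. Always $\nu\le n$, and for most $R\le N^\beta$ one has $\nu\sim\frac14\log_2R$.

**Theorem 3.** *In the flat band of the bit-reversed ordering, at every rank $R\ge1$,*

$$
c\sqrt{\nu(R)}-C\le S\le C\sqrt{\nu(R)},\qquad P_q\ge c\,e^{c(1-q)^2\nu(R)}\quad(0<q<1).
$$

Thus $D_q\to0$ for all $q\ge1$ along the whole interpolation. At typical ranks $S\asymp\sqrt{\ln N}$, while $D_q$ stays positive for every $q<1$. The states are multifractal, with a spectrum that freezes exactly at $q=1$.

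Finally, we return to the Gaussian energies of [8] in the stratified regime.

**Theorem 4.** *Let $0<\beta<\min(1,2-\gamma)$ and $R=N^{\beta+o(1)}$. Let the $v_k$ be independent centered Gaussians of variance $\sigma^2=N^{2-\gamma-\beta}$, included in the average $\mathbb E$. Put $D_*=\max\{0,(3\beta+\gamma-2)/2\}$.*

*(a) For every choice of wave numbers, $D_*/2-o(1)\le D_1\le\beta+o(1)$.*

*(b) For $N=2^n$ and the bit-reversed ordering, $D_1\le D_*+o(1)$. If $\beta<(2-\gamma)/3$, then*

$$
c\sqrt{\nu(R)}-C\ln\ln N\le S\le C\sqrt{\nu(R)}+C\ln\ln N.
$$

Since $D_*<\beta$, the value $D=\beta$ is not independent of the basis anywhere in this regime. Positivity of $D_1$ is independent of the wave numbers exactly when $\beta>(2-\gamma)/3$.

Two qualitative arguments underlie the proofs.

1. If an eigenstate occupies about $W$ sites, a further site with effective coupling $\tau$ takes an average weight of at least about $|\tau|/W$. The weights sum to one, so $W\gtrsim\sum|\tau|$. For Cauchy disorder the typical coupling is at least the screened one, which gives $W\gtrsim L$.
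2. In the bit-reversed ordering the eigenvalue equation is a series–parallel network, wired according to the digits of $R$. The logarithm of the rescaled amplitude performs a random walk without drift, with variance of order $\nu$. The entropy is of the order of its maximum.

## 3 The cavity vector as observable

Let $G(E)=(H-E)^{-1}$. In the flat band, $G$ is the resolvent of the compression, extended by zero. For a site $x$ and real $E$ put

$$
\varphi^x=\frac{G|x\rangle}{G_{xx}},\qquad W_x=\|\varphi^x\|^2\ge1,\qquad \varepsilon^*=\varepsilon_x-\frac1{G_{xx}}.
$$

By the rank-one resolvent formula, none of these depends on $\varepsilon_x$. If $\varepsilon_x$ is replaced by $\varepsilon^*$, then $\varphi^x$ becomes an eigenvector with eigenvalue $E$. Moreover $d\varepsilon^*/dE=W_x$, and the normalized eigenvector has weight $1/W_x$ at $x$.

Changing variables from $\varepsilon_x$ to $E$ gives the spectral averaging formula (cf. [9]): for any phase-invariant function $h\ge0$,

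$$
\mathbb E\sum_\alpha|\psi_\alpha(x)|^2h(\psi_\alpha)=\int dE\;\mathbb E\Big[\rho(\varepsilon^*)\,h\big(\varphi^x/\sqrt{W_x}\big)\Big].\tag{1}
$$

The ensemble is translation invariant, so we may fix $x$ and write $W=W_x$. Then

$$
S=\int dE\;\mathbb E[\rho(\varepsilon^*)\ln W],\qquad P_q=\int dE\;\mathbb E[\rho(\varepsilon^*)W^{1-q}].\tag{2}
$$

## 4 Previously known methods

Dyson Brownian motion [2,3] and the rank-one increments of [8] both average over the hopping, so neither applies to a prescribed $V$. Resonance counting does not need such an average. It goes back to Anderson and Levitov [10], and was made rigorous on trees and on the complete graph in [11,12]. Summability of an inverted hopping matrix appears in [7] as a heuristic criterion for localization. Theorem 1 is a rigorous converse in our setting. We bound the effective couplings by subharmonicity, in the manner of Herman [13].

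The closest precedent for our example is the hierarchical model of Monthus and Garel [14]. They found a Cauchy fixed point and a product formula for the renormalized coupling, and computed the typical exponent of the eigenfunctions. The mechanism behind Theorem 3 is also that of critical multiplicative cascades [15], although no result on cascades is used.

We need three standard facts. The first two underlie Lloyd's solution of the Cauchy model [16]. A bar means that all site energies are set to $-i$, so

$$
\bar G(E)=(V-E-i)^{-1},\qquad |\bar G_{xy}-m\delta_{xy}|\le\frac{2R}N,\qquad m=-\frac1{E+i}.\tag{3}
$$

**(F1)** Every polynomial $p$ in the site energies satisfies $\mathbb E\ln|p|\ge\ln|\bar p|$. Equality holds for principal minors of $H-E$. This follows one variable at a time from

$$
\int\rho(\varepsilon)\ln|\varepsilon-\zeta|\,d\varepsilon=\ln\big|\mathrm{Re}\,\zeta+i(1+|\mathrm{Im}\,\zeta|)\big|,
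$$

because the root of a principal minor lies in the closed upper half-plane.

**(F2)** Write $\mathcal C(w)$ for the Cauchy law with center $\mathrm{Re}\,w$ and width $\mathrm{Im}\,w$. Parameters add for independent sums, and $X\mapsto-1/X$ sends $\mathcal C(w)$ to $\mathcal C(-1/w)$. A bounded analytic function on the upper half-plane has mean equal to its value at $w$. Averaging $e^{it\varepsilon^*}$, $t>0$, over one site at a time shows that $\varepsilon^*\sim\mathcal C(-i-1/\bar G_{xx})$.

**(F3)** For any Hermitian $V$, the number $n_J$ of eigenvalues in an interval $J$ obeys the Wegner and Minami estimates [17]

$$
\mathbb E\,n_J\le N|J|/\pi,\qquad \mathbb E\,n_J(n_J-1)\le(N|J|/\pi)^2.
$$

These pass to the flat band by Fatou's lemma. In particular the spectrum is almost surely simple.

## 5 The lower bound

### 5.1 The main idea

We estimate each term in the normalization

$$
\sum_{y\ne x}\frac{|\varphi^x(y)|^2}{W_x}\le1\tag{4}
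$$

from below. The coupling between two sites can be strongly correlated with $W$. Passing to logarithmic averages removes the need to control this correlation.

It suffices to treat finite $v_k$. As $v_k\to\infty$, the bulk eigenvectors converge to those of the flat band, and the other $R$ contribute at most $R\ln N/N$ to $S$.

### 5.2 Averaging over two sites

**Lemma 5.** *For $|E|\le\ln^2N$ and $y\ne x$,*

$$
\mathbb E\frac{|\varphi^x(y)|^2}{W_x}\ge\frac{c\,|\bar G_{yx}(E)|}{(1+E^2)^{5/2}}\;e^{-\mathbb E\ln W}.
$$

*Proof.* Assume $\bar G_{yx}\ne0$. Let $u_x,u_y$ solve $(H-E)u=0$ away from $x$ and $y$, with values $(1,0)$ and $(0,1)$ at these two sites. Eliminating the other sites gives

$$
\varphi^x=u_x+\frac{\tau}{\varepsilon_y-b_y}\,u_y,\qquad \varphi^y=u_y+\frac{\tau^*}{\varepsilon_x-b_x}\,u_x.
$$

Here $b_x,b_y$ are real, and none of $u_x,u_y,\tau,b_x,b_y$ depends on $\varepsilon_x$ or $\varepsilon_y$.

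The number $1/(\varepsilon_y-b_y)$ is the $yy$ entry of the resolvent with site $x$ deleted. It is a ratio of principal minors, so (F1) and (3) give

$$
\mathbb E\ln(1+b_y^2)=2\,\mathbb E\ln|\varepsilon_y-b_y|=-2\ln\Big|\bar G_{yy}-\frac{\bar G_{yx}\bar G_{xy}}{\bar G_{xx}}\Big|\le\ln(1+E^2)+C.\tag{5}
$$

The same holds for $b_x$. Next, $\tau=(\varepsilon_y-b_y)G_{yx}/G_{xx}$, and $G_{yx}/G_{xx}$ is a polynomial divided by a principal minor. Since $\mathbb E\ln|\varepsilon_y-b_y|\ge0$ and $|\bar G_{xx}|\le1$, (F1) gives

$$
\mathbb E\ln|\tau|\ge\ln|\bar G_{yx}|.\tag{6}
$$

Put $A_x=\|u_x\|^2+\|\tau u_y-b_yu_x\|^2$, and define $A_y\ge\|u_y\|^2$ symmetrically. The quantity $(\varepsilon_y-b_y)^2W_x$ is a nonnegative quadratic polynomial $\|u_x\|^2|\varepsilon_y-\zeta|^2$. Its logarithm has $\varepsilon_y$-average at least $\ln[\|u_x\|^2(1+|\zeta|^2)]=\ln A_x$. Therefore

$$
\mathbb E\ln A_x\le\mathbb E\ln W+\mathbb E\ln(1+b_y^2),\tag{7}
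$$

and likewise for $A_y$.

Now set $\kappa=|\tau|\,\|u_y\|/\|u_x\|$. We have

$$
\frac{|\varphi^x(y)|^2}{W_x}\ge\frac{|\tau|^2}{2\|u_x\|^2[(\varepsilon_y-b_y)^2+\kappa^2]},
$$

and

$$
\int\frac{\kappa\,\rho(\varepsilon)\,d\varepsilon}{(\varepsilon-b_y)^2+\kappa^2}=\frac{1+\kappa}{b_y^2+(1+\kappa)^2}\ge\frac1{(1+\kappa)(1+b_y^2)}.
$$

The triangle inequality gives

$$
(1+\kappa)\|u_x\|\le(1+|b_y|)\|u_x\|+\|\tau u_y-b_yu_x\|\le\sqrt{3(1+b_y^2)A_x}.
$$

Combining the last three displays,

$$
\mathbb E_{\varepsilon_y}\frac{|\varphi^x(y)|^2}{W_x}\ge\frac{|\tau|}{4\sqrt{A_xA_y}\,(1+b_y^2)^{3/2}}.
$$

Average over the remaining sites, apply $\mathbb EX\ge\exp\mathbb E\ln X$, and insert (5)–(7). ∎

### 5.3 Integration over the energy

*Proof of Theorem 1.* We may assume $L\ge2$. Put $\ell(z)=\sum_{y\ne x}|\bar G_{yx}(z)|$. By (4) and Lemma 5,

$$
\mathbb E\ln W\ge\ln\ell(E)-\tfrac52\ln(1+E^2)-C\qquad(|E|\le\ln^2N).
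$$

The function $\ln\ell$ is subharmonic for $\mathrm{Im}\,z>-1$, and is at most $\frac12\ln N$ on the closed upper half-plane. Since $\rho$ is the Poisson kernel at $i$, it follows that $\int\rho\ln\ell\ge\ln\ell(i)$. The identity

$$
\bar G(i)=\frac i2\Big(1-\sum_kt_k|g_k\rangle\langle g_k|\Big)
$$

gives $\ell(i)\ge(L-1)/2$. Energies with $|E|>\ln^2N$ contribute at most $C$ to $\int\rho\ln\ell$. Thus

$$
\int_{|E|\le\ln^2N}\rho(E)\,\mathbb E\ln W\,dE\ge\ln L-C.\tag{8}
$$

It remains to replace $\rho(E)$ by $\rho(\varepsilon^*)$. In this range of $E$, (F2) and (3) show that $|\varepsilon^*-E|\le\ln^{-2}N$ outside an event of probability $N^{-c}$. Off that event, $\rho(\varepsilon^*)\ge(1-\ln^{-2}N)\rho(E)$.

Also $W\le(\varepsilon_x-\varepsilon^*)^2/\mathrm{dist}(E,\mathrm{spec}\,H)^2$, so (F2) and (F3) give $\mathbb E\ln^2W\le C\ln^2N$. By Cauchy–Schwarz, the replacement lowers the left side of (8) by at most $o(1)$. Formula (2) completes the proof. ∎

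### 5.4 Lower bounds on the Lebesgue constant

Brackets $\langle\cdot\rangle$ denote the average over $x$.

*Proof of Corollary 2(a).* The required estimate is a version of Bochkarev's inequality for bounded orthonormal systems [18]. We prove the form we need. The claim is trivial for $\delta<8/\sqrt R$, so assume otherwise.

Let $K_r$ be the kernel at rank $r$, and put $J_r(\lambda)=\langle\min(|K_r|,\lambda)^2\rangle$. If $0<r'-r\le\lambda$, then $|K_{r'}-K_r|\le\lambda$, and hence

$$
|K_{r'}-K_r|\le\min(|K_r|,\lambda)+\min(|K_{r'}|,\lambda).
$$

Since $|t_k|^2\ge1/5$, Parseval's identity yields $r'-r\le10[J_r(\lambda)+J_{r'}(\lambda)]$.

Call $r$ bad for $\lambda$ if $J_r(\lambda)<\delta\lambda/160$. Any $\lambda$ consecutive ranks contain at most $\delta\lambda/8+1$ bad ones. For each power of two $\lambda\in[\sqrt R,R]$, at most $\delta R/2$ ranks are therefore bad. By Markov's inequality, all but $\delta R$ ranks are good for at least half of these $\lambda$.

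Finally, $\sum_\lambda\min(s,\lambda)^2/\lambda\le4s$ when the sum runs over powers of two. Each such rank thus has

$$
\langle|K_r|\rangle\ge\tfrac14\sum_\lambda J_r(\lambda)/\lambda\ge c\,\delta\ln R,
$$

and Theorem 1 applies. ∎

*Proof of Corollary 2(b,c).* Let $L_\infty$ be the Lebesgue constant with all $t_k=1$. Since $|t_k-1|\le2/|v_k|$, Parseval's identity gives $|L-L_\infty|\le2$. As $S\ge0$, Theorem 1 gives $S\ge\ln L_\infty-C$. The three conclusions follow from these facts about $L_\infty$:

- Hölder's inequality gives $R\le L_\infty^{2/3}\mathcal E^{1/3}$.
- For prime $N$ and $\exp[(\ln N/\ln\ln N)^{1/3}]\le R\le N/3$, one has $L_\infty\ge c\,[\ln(N/R)]^{1/3}[\ln\ln(N/R)]^{-1+o(1)}$ [19, Theorem 3].
- A subset of a finite abelian group with $L_\infty\le M$ has an indicator that is a signed sum of at most $\exp\exp(CM^4)$ coset indicators [20]. ∎

*Proof of Theorem 4(a).* The upper bound is (A1) in the Appendix. For the lower bound assume $D_*>0$. By the symmetry of $v_k$,

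$$
\mathbb E|t_k-1|^2=|\mathbb E(t_k-1)|=\mathbb E\frac4{v_k^2+4}\asymp\frac1\sigma,
$$

so $\mathrm{Var}\,t_k\asymp1/\sigma$. For each $x$, either the real or the imaginary part of $K(x)$ is then a sum of bounded independent variables with total variance at least $cR/\sigma=N^{D_*+o(1)}$.

For any $\eta>0$, the Berry–Esseen theorem gives $\mathbb P(|K(x)|\le N^{D_*/2-\eta})\to0$ uniformly in $x$. By Markov's inequality, $L\ge\frac12N^{D_*/2-\eta}$ with probability tending to one. Apply Theorem 1 conditionally on the $v_k$, and use $S\ge0$ on the remaining event. ∎

The coefficient of $\ln L$ in Theorem 1 cannot be raised above two. Indeed, a Sidon set of wave numbers has $\mathcal E\le2R^2$ and hence $L_\infty\ge\sqrt{R/2}$, whereas (A1) gives $S\le\ln R+C\ln\ln N$.

## 6 An exactly solvable ordering

### 6.1 The series–parallel recursion

We work in the flat band, and use only $R<N/2$. On a ring of $2^k$ sites write $\chi_j(x)=2^{-k/2}e^{2\pi i\omega(j)x}$. Since $\omega(2j)=\omega(j)/2$ and $\omega(2j+1)=\omega(j)/2+1/2$, splitting into even and odd sites gives

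$$
\chi_{2j}=\frac{\chi_j\oplus e^{\pi i\omega(j)}\chi_j}{\sqrt2},\qquad \chi_{2j+1}=\frac{\chi_j\oplus(-e^{\pi i\omega(j)}\chi_j)}{\sqrt2}.\tag{9}
$$

For even $R$ the model is therefore a direct sum of two models with parameters $(N/2,R/2)$. This reduction preserves $S$, $P_q$ and $\nu$, so we assume that $R$ is odd. Write $R=\sum_{k=1}^nd_k2^{n-k}$ in binary, with $d_1=0$ and $d_n=1$.

A *block of level $k$* is a residue class modulo $2^{n-k}$, viewed as a ring of $2^k$ sites. Put $R_k=\lfloor R/2^{n-k}\rfloor=2R_{k-1}+d_k$. A vector $\psi$ on this block *has voltage $U$ and current $I$* if

$$
\psi\perp\chi_j\ \ (j<R_k),\qquad (H_0-E)\psi\in U\chi_{R_k}+\mathrm{span}\{\chi_j:j<R_k\},\qquad I=\langle\chi_{R_k}|\psi\rangle.
$$

Let $G_B$ be the flat-band resolvent of the block at rank $R_k$. Off its spectrum, $\psi=UG_B\chi_{R_k}$. Hence

$$
I=FU,\qquad \|\psi\|^2=|U|^2\partial_EF=|I|^2\partial_E(-1/F),\qquad F=\langle\chi_{R_k}|G_B|\chi_{R_k}\rangle.\tag{10}
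$$

By (9), the two halves of $\psi$ also have voltages and currents. After multiplying one of the two pairs by a fixed phase, they satisfy

$$
\begin{aligned}
d_k=0:&\quad U^{(1)}=U^{(2)}=U/\sqrt2,\qquad I=(I^{(1)}+I^{(2)})/\sqrt2,\\
d_k=1:&\quad I^{(1)}=I^{(2)}=I/\sqrt2,\qquad U=(U^{(1)}+U^{(2)})/\sqrt2.
\end{aligned}\tag{11}
$$

These are the rules for parallel and series connection. Thus $F$ is the arithmetic mean of the values of the halves if $d_k=0$, and their harmonic mean if $d_k=1$. A single site has $F=1/(\varepsilon_x-E)\sim\mathcal C(m)$. By (F2), every block has $F\sim\mathcal C(m)$.

### 6.2 A martingale

Fix $E$ and $x$, and let $\{x\}=B_0\subset\dots\subset B_n$ be the blocks containing $x$. Let $F_k$ be the value of $F$ on the sibling block $B_k\setminus B_{k-1}$. The $F_k$ are independent.

With $\varepsilon_x$ replaced by $\varepsilon^*$, let $(U_k,I_k)$ be the voltage and current of $\varphi^x$ on $B_k$. Then $U_n=0$, $I_0=1$ and $U_0=\varepsilon^*-E$. Put $Y_k=-I_k/U_k$, so that $Y_n=\infty$, and set

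$$
(Z_k,f_k,\mu_k)=\begin{cases}(Y_k,\ F_k,\ m),&d_k=0,\\(-1/Y_k,\ -1/F_k,\ -1/m),&d_k=1.\end{cases}
$$

In both cases $f_k\sim\mathcal C(\mu_k)$. By (11),

$$
2Z_k+f_k=\begin{cases}Y_{k-1},&d_k=0,\\-1/Y_{k-1},&d_k=1.\end{cases}\tag{12}
$$

We reveal the siblings in the order $k=n,n-1,\dots,1$. Then $Z_k$ is known before $f_k$ is revealed.

For $k<n$, (12) and (F2) give $Y_k\sim\mathcal C(y_km)$ with $y_k>0$. The numbers $r_k=1/(1+y_k)$ obey $r_{k-1}=(r_k+d_k)/2$ with $r_n=0$. Thus $r_k=0.d_{k+1}\dots d_n$ in binary. In particular $y_0\ge1$, and

$$
\varepsilon^*\sim\mathcal C\Big(E+\frac{E+i}{y_0}\Big),\qquad \mathbb E\rho(\varepsilon^*)=(1-r_0)\rho(E)\le\rho(E).\tag{13}
$$

Define $s_k=\mathrm{Im}\,\mu_k/|Z_k+\mu_k|\le1$. Averaging $-1/(Z_k+\mu_k)$ by (F2) gives

$$
\mathbb Es_k^2=\frac{\vartheta_k}{1+E^2},\qquad \vartheta_k=|r_k-d_k|.
$$

If the string of equal digits containing $d_k$ continues for exactly $j$ more places, then $2^{-j-1}\le\vartheta_k\le2^{-j}$. There are $2\nu$ such strings, so

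$$
\sum_k\vartheta_k\ge\nu,\qquad \sum_k\vartheta_k^{1/4}\le C\nu.\tag{14}
$$

The useful amplitude is $\xi_k=I_k-mU_k$. It equals $-U_k(Z_k+\mu_k)$ if $d_k=0$, and $-mI_k(Z_k+\mu_k)$ if $d_k=1$. Hence (11) and (12) give

$$
|\xi_k|^2=2^{-k}|\xi_0|^2e^{-2M_k},\qquad M_k=\sum_{j\le k}X_j,\qquad X_k=\ln\Big|\frac{2Z_k+f_k+\mu_k}{2Z_k+2\mu_k}\Big|,\tag{15}
$$

where $|\xi_0|^2=(1+\varepsilon^{*2})/(1+E^2)$.

**Lemma 6.** *Conditionally on the siblings with index greater than $k$, the variable $X_k$ has mean zero, variance between $s_k^2/2$ and $Cs_k$, and fourth moment at most $Cs_k$. Consequently, with $M^*=\max_k|M_k|$,*

$$
\mathbb EM_n^2\ge\frac{\nu}{2(1+E^2)},\qquad \mathbb E(M^*)^4\le C\nu^2.\tag{16}
$$

*Proof.* Write $f_k=(\mu_k-\mu_k^*\zeta)/(1-\zeta)$ with $\zeta$ uniform on the unit circle. Put $w=(Z_k+\mathrm{Re}\,\mu_k)/(Z_k+\mu_k)$, so that $|w|\le1$ and $|1-w|=s_k$. Then

$$
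X_k=\ln\Big|\frac{1-w\zeta}{1-\zeta}\Big|=\mathrm{Re}\sum_{j\ge1}\frac{1-w^j}{j}\,\zeta^j,\qquad |1-w^j|\le\min(2,js_k).
$$

Parseval's identity gives the variance bounds. The Hausdorff–Young inequality bounds the fourth moment by $\big(\sum_j\min(2/j,s_k)^{4/3}\big)^3\le Cs_k$.

Thus $M_n-M_k$ is a martingale as $k$ decreases. The first part of (16) follows from orthogonality and (14). Burkholder's inequality [21] bounds $\mathbb E(M^*)^4$ by

$$
C\,\mathbb E\Big(\sum_ks_k\Big)^2+C\,\mathbb E\sum_ks_k.
$$

This is at most $C\nu^2$, because $\|s_k\|_2\le\sqrt{\vartheta_k}$. ∎

### 6.3 The entropy

*Upper bound in Theorem 3.* By (10) and (11), the squared norm of $\varphi^x$ on the $k$th sibling is $\frac12|U_k|^2\partial_Ef_k$ if $d_k=0$, and $\frac12|I_k|^2\partial_Ef_k$ if $d_k=1$. In both cases it is at most $(1+E^2)^2|\xi_k|^2s_k^2\,\partial_Ef_k$. Summing over $k$ and using (15),

$$
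W\le1+(1+E^2)(1+\varepsilon^{*2})\,e^{2M^*}\Theta,\qquad \Theta=\sum_ks_k^2\,2^{-k}\partial_Ef_k.\tag{17}
$$

We have $\partial_Ef_k=\sum_y|\partial f_k/\partial\varepsilon_y|$, summed over the $2^{k-1}$ sites of the sibling. As a function of one $\varepsilon_y$, $f_k$ is a real Möbius map. Changing variables from $\varepsilon_y$ to $f_k$ and using $\rho\le1/\pi$ gives

$$
\mathbb E\frac{\partial_Ef_k}{|f_k-\mu_k|^2}\le\frac{2^{k-1}}{\mathrm{Im}\,\mu_k}.
$$

Since $\mathbb E|f_k-\mu_k|^{2/3}\le C(\mathrm{Im}\,\mu_k)^{2/3}$ and $\mathrm{Im}\,\mu_k\le1$, Hölder's inequality gives $\mathbb E(2^{-k}\partial_Ef_k)^{1/4}\le C$. This variable is independent of $s_k$, so (14) yields $\mathbb E\,\Theta^{1/4}\le C\nu$. By Markov's inequality, $\|\ln(1+\Theta)\|_4\le C\ln(2+\nu)$.

Now (13), (16) and (17) give $\|\ln W\|_4\le C[\sqrt\nu+\ln(2+E^2)]$. Hölder's inequality and (13) then give

$$
\mathbb E[\rho(\varepsilon^*)\ln W]\le C\rho(E)^{3/4}\big[\sqrt\nu+\ln(2+E^2)\big].
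$$

Integrating over $E$ proves $S\le C\sqrt\nu$.

*Lower bound in Theorem 3.* Let $dQ=\rho(\varepsilon^*)\,dE\,d\mathbb P$ be the measure in (1). The first unused plane wave $\chi_R$ lies in the flat band, so $\sum_\alpha|\langle\chi_R|\psi_\alpha\rangle|^2=1$. Apply (1) with $h(\psi)=N|\langle\chi_R|\psi\rangle|^2$ and average over $x$. Since $I_n=\xi_n$, this gives the sum rule

$$
\int\Omega\,dQ=1,\qquad \Omega=\frac{e^u}{W},\qquad u=\ln|\xi_0|^2-2M_n.\tag{18}
$$

We have both $\ln W\ge0$ and $\ln W=u-\ln\Omega\ge u-\Omega$. Therefore

$$
S\ge\int\max(u,0)\,dQ-1.
$$

Restrict to $|E|\le1$, where $u\ge-2M_n-\ln2$. The variable $M_n$ has mean zero, so (16) implies $\mathbb P(-M_n\ge c\sqrt\nu)\ge c_1$ for some constant $c_1>0$. By (13), $\rho(\varepsilon^*)\ge c$ outside an event of probability $c_1/2$. Hence $S\ge c\sqrt\nu-C$.

### 6.4 Moments below the freezing point

Put $\theta=1-q$ and $p=\theta/(1+\theta)\le1/2$. Hölder's inequality applied to $e^{pu}=\Omega^pW^p$, together with (2) and (18), gives

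$$
P_q\ge\Big(\int e^{pu}\,dQ\Big)^{1+\theta}.\tag{19}
$$

Again take $|E|\le1$. Condition on all siblings except the last, $k=1$. Since $\varepsilon^*-E=-1/(2Y_1+F_1)$ and $F_1$ has bounded density, Lemma 6 shows that $|\varepsilon^*|\le C$ and $X_1\le C$ both hold with probability at least $1/2$. Thus

$$
\mathbb E[\rho(\varepsilon^*)e^{pu}]\ge c\;\mathbb E\exp\Big(-2p\sum_{k\ge2}X_k\Big).
$$

There are at least $\nu-1$ disjoint pairs $(k,k+1)$ with $k\ge2$, $d_k=0$ and $d_{k+1}=1$. For such a pair, condition on the siblings with index greater than $k+1$. By (12), $|Y_k|\le C$ with probability at least $1/2$, and then $s_k\ge c$. So $X_k+X_{k+1}$ has conditional mean zero, variance at least $c$ and fourth moment at most $C$.

The inequality $e^t\ge1+t+\frac13\min(t^2,1)$ now shows that each pair contributes a conditional factor of at least $1+cp^2$. Every other step contributes at least $1$, by Jensen's inequality. Inserting this in (19) gives $P_q\ge c\,e^{c\theta^2\nu}$, and Theorem 3 is proved. ∎

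### 6.5 Finite Gaussian energies

*Proof of Theorem 4(b).* Send the $v_k$ to infinity one at a time. At step $k$, let $G^0$ be the resolvent at $z=i$ with $v_k$ set to zero, and put $w=1/\langle g_k|G^0|g_k\rangle$. This number does not depend on $v_k$.

By the Sherman–Morrison formula, the step changes the resolvent by an operator of rank one. Since $\|G^0g_k\|^2=\mathrm{Im}(1/w)$, its trace norm is

$$
\frac{|\mathrm{Im}\,w|}{|v_k+w|}\le\Big(\frac{|\mathrm{Im}\,w|}{|v_k+\mathrm{Re}\,w|}\Big)^s\qquad(0<s<1).
$$

The function $-\mathrm{Im}\,w$ is nonnegative and harmonic in each site energy in the lower half-plane. It equals $2$ when all of them are $-i$, so $\mathbb E|\mathrm{Im}\,w|\le2$. Moreover $\mathbb E|v_k+a|^{-s}\le C_s\sigma^{-s}$ for every real $a$.

The expected trace norm of the total change is therefore $\Delta\le C_sR\sigma^{-s}$. Taking $s$ close to $1$ gives $\ln(1+\Delta)\le(D_*+o(1))\ln N$, and $\Delta\to0$ if $\beta<(2-\gamma)/3$. Lemma 7 below and Theorem 3 finish the proof. ∎

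## 7 Conclusions

For Cauchy disorder, part of the picture of [8] holds for every choice of plane waves. The entropy is at least the logarithm of the Lebesgue constant, up to an additive constant. No interpolation with stratified energies can therefore keep the entropy bounded at most ranks. On a ring of prime length, every set of $N^\beta$ sufficiently energetic waves makes it diverge.

Power-law growth of the support needs more than orthogonality to ergodic vectors. With Gaussian energies it is guaranteed exactly beyond the shielding threshold. Below that threshold, the bit-reversed ordering has entropy of order $\sqrt{\ln N}$ at typical ranks.

## 8 Outlook and discussion

Three quantitative questions remain open here. The slowest possible growth of the entropy along an interpolation lies between $\ln\ln R$ and $\sqrt{\ln R}$, and we expect the latter to be correct. The smallest information dimension for Gaussian energies lies between $D_*/2$ and $D_*$. Our lower bounds concern $D_1$, and do not show that $D_2$ is positive.

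We also do not prove the results for disorder of finite variance. The Cauchy law enters through (F1) and through the exact martingale of Lemma 6. Sums of many terms $1/(\varepsilon_x-E)$ are asymptotically Cauchy for any smooth density, so an extension appears plausible.

## Appendix A. Comparing two hopping terms

**Lemma 7.** *Consider two models with the same $H_0$ and the same plane waves. Each has finite, possibly random, energies or is the flat band. Let $\Delta=\mathbb E\|G(i)-G'(i)\|_1$, where $\|\cdot\|_1$ is the trace norm. Then*

$$
|S-S'|\le\ln(1+\Delta)+C\ln\ln N.
$$

Always $\Delta\le2R$. Comparing with $V=0$, for which $S'=0$, gives

$$
S\le\ln R+C\ln\ln N.\tag{A1}
$$

*Proof.* The matrices $\mathcal U=1+2iG(i)$ and $\mathcal U'=1+2iG'(i)$ are unitary. In the flat band, add the $|g_k\rangle$ as eigenvectors of infinite energy, which changes $S$ by $o(1)$. Let $\theta_\alpha,\theta'_{\alpha'}$ be the eigenphases and put $O_{\alpha\alpha'}=|\langle\psi_\alpha|\psi'_{\alpha'}\rangle|^2$. For $j\ge1$,

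$$
\sum_{\alpha,\alpha'}2O_{\alpha\alpha'}\big[1-\cos j(\theta_\alpha-\theta'_{\alpha'})\big]=\|\mathcal U^j-\mathcal U'^j\|_{\rm HS}^2\le2j\,\|\mathcal U-\mathcal U'\|_1.
$$

Average over $1\le j\le T$. The average of the cosine is at most $1/2$ for phases at least $2\pi/T$ apart. Such pairs therefore have expected total overlap at most $4T\Delta$.

Choose $T=\lceil N/((1+\Delta)\ln^2N)\rceil$, and divide the circle into $J=\lceil T/\ln^2N\rceil$ equal arcs. A uniformly random rotation of the arcs separates two closer phases with probability at most $J/T$. For some fixed rotation, the expected overlap between different arcs is thus at most $4T\Delta+NJ/T\le CN/\ln^2N$. The spectral projections onto the arcs $a$ then satisfy

$$
\mathbb E\sum_a\|\Pi_a-\Pi'_a\|_{\rm HS}^2\le\frac{CN}{\ln^2N}.\tag{A2}
$$

Regard $|\psi_\alpha(x)|^2/N$ as a joint law of $(\alpha,x)$, and write $\mathsf H$ for Shannon entropy. Both marginals are uniform. If $a$ is the arc containing $\theta_\alpha$ and $n_a=\mathrm{Tr}\,\Pi_a$, then

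$$
S=\mathbb E\,\mathsf H(a|x)+\mathbb E\,\mathsf H(\alpha|a,x),\qquad 0\le\mathsf H(\alpha|a,x)\le\sum_a\frac{n_a}N\ln n_a.\tag{A3}
$$

By (A2) and Cauchy–Schwarz, the laws of $(a,x)$ in the two models have expected total variation distance at most $C/\ln N$. Two laws on $A$ points at total variation distance $t$ have entropies differing by at most $t\ln A+\ln2$. Hence the first term of (A3) differs between the models by at most $C$.

It remains to bound the last sum in (A3). By interlacing, the expected fraction of eigenvalues outside $[-\ln N,\ln N]$ is at most $C/\ln N$. Arcs that miss this energy window therefore contribute at most $C$.

Each other arc corresponds to an energy interval of length at most $C\ln^2N/J$. For these arcs, (F3) gives $\mathbb E\sum_an_a^2/N\le C(N/J)\ln^4N$. By concavity of the logarithm, their contribution is at most

$$
\ln(N/J)+C\ln\ln N\le\ln(1+\Delta)+C\ln\ln N.
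$$

This holds for both models, which proves the lemma. ∎
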